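# Steps versus Size in Refinement-Based PAC Learning of Description Logic Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which refinement operators for the description logic EL lead to learners that generalize from polynomially many examples. For ideal operators that can be applied inside subconcepts, the answer depends on what the search penalizes. A penalty on concept size always gives a sample-efficient PAC learner. A penalty on the number of refinement steps, as in breadth-first search, does so only if the operator can produce every concept, as a subconcept, in logarithmically many steps. If quantifier depth grows by a bounded amount per step, exponentially many examples are needed. The reason is that O(log m) smallest possible changes to subconcepts suffice to memorize m examples. In contrast, we prove that k such changes at the top level enlarge a concept only by a factor of O(k³).

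## 1 Introduction

Many systems for learning description logic concepts, among them DL-Learner [Bühmann et al., 2016], start from the concept ⊤ and specialize it with a *refinement operator* until it fits the given examples. Operators are traditionally judged by order-theoretic properties. The best ones are *ideal*: they make strict progress, branch finitely, and can reach every specialization.

These properties do not determine whether the result generalizes to unseen data. Ten Cate et al. [2023a] demonstrate this with two ideal operators for EL. The operator ρ₁ returns all refinements of up to about twice the current size, and ρ₂ returns only the downward neighbors. Under breadth-first search, ρ₁ gives a sample-efficient PAC learner and ρ₂ does not.

In this paper, we ask whether the large steps of ρ₁ are necessary. There is good reason to expect that they are not. The operator ρ₂ cannot even pass from ∃r.A to ∃r.(A ⊓ B) in one step, and it needs non-elementarily many steps to reach some small concepts [Kriegel, 2021]. Practical operators are instead defined by recursion on the syntax, so that they can refine any subconcept [Lehmann and Hitzler, 2010]. We call an operator with this ability *compositional*. Every compositional ideal operator reaches each concept of size n in at most n steps, so counting steps looks like a harmless substitute for measuring size.

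Our main result is that it is not. If breadth-first search with a compositional ideal operator is sample-efficient, then the operator must reach quantifier depth n in O(log n) steps. The same holds when the search is guided by any bounded heuristic. The proof shows that O(k) minimal insertions suffice to store an arbitrary subset of a set of 2ᵏ small concepts. The search therefore memorizes the sample before it finds the target.

We complement this in two ways. First, penalizing size makes *every* compositional ideal operator sample-efficient. Second, we determine how large the steps must be in a natural family of operators. If a concept of size n may be extended by arbitrary concepts of size f(n), then breadth-first search is sample-efficient exactly when f(n) ≥ n^Ω(1).

Finally, we show that neither the positive nor the negative result holds without compositionality. For this, we prove that k neighbor steps increase size by a factor of at most O(k³). Iterating the one-step bound of ten Cate et al. gives only 2ᵏ. Table 1 summarizes the results. Proofs omitted from the main part are in the appendix.

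| Ideal operator | Penalty on steps | Penalty on size |
|---|---|---|
| compositional, bounded increase in depth | no (Thm. 2) | yes (Thm. 1) |
| ρ^f, extensions of size f(n) | iff f(n) ≥ n^Ω(1) (Thm. 3) | yes (Thm. 1) |
| ρ₂, not compositional | no (known for breadth-first search) | no (Thm. 6) |
| ρ\*, not compositional, bounded increase in depth | yes (Thm. 6) | not studied |

*Table 1: Sample-efficiency of refinement-based search.*

**Related Work.** The closest result is the analysis of ρ₁ and ρ₂ in [ten Cate et al., 2023a, Theorem 5]. We use the simulation duals of that paper, and our distribution on pairs of examples adapts its lower bound for fittings of minimum quantifier depth. Later lower bounds concern extremal fittings in other languages [ten Cate et al., 2023b; Funk et al., 2025] and bounded fitting with numerical features [Funk et al., 2026]. Kriegel [2018; 2021] proved that EL-concepts form a distributive lattice, characterized its neighbor relation, and found its very long chains. The operator behind the EL learner of DL-Learner is due to Lehmann and Haase [2009]. It adds labels and subtrees at arbitrary nodes, which motivates our notion of an insertion. We do not analyze any particular implementation.

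## 2 Preliminaries

**Concepts and Queries.** *EL-concepts* are built from ⊤ and concept names using C ⊓ D and ∃r.C, where r is a role name. We view them as unary queries, called *ELQs*. We write p ⊑ q, and say that p *implies* q, if on every database all answers to p are answers to q. We work without ontologies. The positive results extend to ELHʳ-ontologies by saturating the examples [ten Cate et al., 2023a, Proposition 1].

We identify equivalent ELQs and represent each by its unique *reduced form*, in which no member of a conjunction implies another [Küsters, 2001]. The reduced form is a tree, and q_v denotes the subconcept at node v. The *size* |q| is the number of occurrences of concept and role names, and qd(q) is the quantifier depth. If ∃r.C is a top-level conjunct of q, then C is an *r-successor* of q. An *r-ELQ* is a possibly empty conjunction of concepts of the form ∃r.C.

**Primes and Gaps.** A *prime* is a concept name or an existential restriction. An ELQ implies a prime iff one of its conjuncts does. Moreover, ∃r.C ⊑ ∃r.D iff C ⊑ D, and there are no other implications between distinct primes.

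We order primes by putting j ≤ j′ if j′ ⊑ j. Let Π(q) be the set of primes implied by q. Then Π is a bijection between ELQs and finite down-sets of primes. It turns conjunction into union, and the conjuncts of q are the maximal elements of Π(q).

A *gap* of q is a minimal prime outside Π(q). The *(downward) neighbors* of q are the ELQs q ⊓ j with j a gap of q. Passing to a neighbor adds exactly one element to Π(q). The next lemma is essentially known: see [ten Cate et al., 2023a, Lemma 2] for Point 1 and [Kriegel, 2018] for Point 2.

**Lemma 1.**
1. *Every gap j of q satisfies |j| ≤ |q| + 1 and qd(j) ≤ qd(q) + 1.*
2. *Let X = j₁ ⊓ … ⊓ j_k be a conjunction of primes that no r-successor of q implies. Suppose that each j_i is a gap of some r-successor of q that implies all j_l with l ≠ i. Then ∃r.X is a gap of q.*

For a finite poset Q, let J(Q) be the poset of its down-sets under inclusion. The *width* of Q is the largest size of an antichain. We call Q *wild* if some element is incomparable with two other elements.

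**Lemma 2.** *Q embeds into J(Q), and if Q embeds into Q′, then J(Q) embeds into J(Q′). Moreover:*
1. *if Q has width w, then J(Q) has width at least binom(w, ⌊w/2⌋);*
2. *if Q is wild, then J⁷(Q) has width at least 6.*

**Refinement Operators.** Given a finite signature Σ, a *refinement operator* ρ assigns to each Σ-ELQ q a finite set ρ(q) of Σ-ELQs p with p ⊑ q and p ≠ q. A *ρ-sequence with ℓ steps* is a sequence q₀, …, q_ℓ with q_{i+1} ∈ ρ(q_i). The operator is *ideal* if there is a ρ-sequence from q to p whenever p ⊑ q. The set ρ₁(q) contains all refinements of size at most 2|q| + 1, and ρ₂(q) is the set of neighbors. Every ideal operator contains ρ₂.

**Definition 1.** *An operator ρ is* compositional *if, whenever q = q′ ⊓ ∃r.C is in reduced form and C′ ∈ ρ(C), we have q′ ⊓ ∃r.C′ ∈ ρ(q). Here q′ may be absent.*

The ELQ q′ ⊓ ∃r.C′ always differs from q. Indeed, an r-successor of q that implied C′ would strictly imply C, contradicting reducedness.

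Let ρ_c(q) consist of all ELQs obtained by choosing a node v and conjoining a gap of q_v at v. This is the least compositional ideal operator. By Lemma 1, we have ρ₂ ⊆ ρ_c ⊆ ρ₁, and ρ_c increases quantifier depth by at most one. A ρ_c-step is an *insertion* if the resulting tree is already reduced.

**Example 1.** The step from ∃r.A to ∃r.(A ⊓ B) is an insertion. It is not a neighbor step, since ∃r.A ⊓ ∃r.B lies in between.

**PAC Learning.** An *example* is a database with a distinguished individual. An ELQ *accepts* it if this individual is an answer. An ELQ *fits* a collection E of labeled examples if it accepts exactly the positive ones.

Suppose that Σ-examples are drawn independently from a distribution and labeled by a target Σ-ELQ q_T. The *error* of an ELQ is the probability that it disagrees with q_T. An algorithm is *sample-efficient* if, for all targets and distributions, it achieves error at most ε with probability at least 1 − δ once the number of examples reaches a fixed polynomial in 1/ε, 1/δ, |Σ|, |q_T| and the maximum size of an example.

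We use two known results.

- **Occam bound** [Blumer et al., 1987]. If an algorithm always returns a fitting Σ-ELQ of size at most k on examples labeled by q_T, then O((k log(|Σ| + 1) + log(1/δ))/ε) examples suffice.
- **Simulation duals** [ten Cate et al., 2023a, Theorem 3]. For every prime j over Σ, there is a Σ-example dual(j) of size O(|Σ|·|j|²) that a Σ-ELQ q accepts iff q ⋢ j.

## 3 Best-First Search and Generalization

A *heuristic* assigns to each collection E and each ELQ a value in [0, β], where β is a constant. An example is β times the training error. All our results hold for every heuristic and every way of breaking ties.

**Definition 2.** Best-first search *with ρ receives E and Σ. It maintains a set of open ρ-sequences, initially only the sequence ⊤. It repeatedly selects an open sequence that minimizes the sum of its* penalty *and the heuristic value of its last ELQ q. If q fits E, it returns q. Otherwise, it replaces the sequence by its extensions with those p ∈ ρ(q) that accept all positive examples.*

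*In the algorithm* Steps(ρ)*, the penalty is the number of steps. In* Size(ρ)*, it is |q|.*

The breadth-first search of ten Cate et al. is Steps(ρ) with β = 0 and ties broken in favor of small fittings. They read Σ off the examples. This does not affect our lower bounds, in which every example uses all of Σ.

**Lemma 3.** *Suppose that some ρ-sequence leads from ⊤ to a fitting of E and that all its initial segments have penalty at most k. Then the search terminates and only selects sequences of penalty at most k + β.*

*Proof.* All members of the given sequence accept the positive examples. Until the search stops, one of its initial segments is therefore open, which gives the bound. Only finitely many sequences have all their initial segments within this bound. ∎

A penalty on size always works.

**Theorem 1.** *Let ρ be compositional and ideal. Then* Size(ρ) *returns a fitting of size at most (qd(q_T) + 1)·|q_T| + β. In particular, it is sample-efficient.*

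A penalty on steps behaves very differently. The next theorem applies to all compositional ideal operators, but it does not need completeness.

**Theorem 2.** *Let ρ be a refinement operator that contains all insertions, and let Σ contain a concept name A and role names r, s.*
1. *If* Steps(ρ) *is sample-efficient, then there is a constant γ with the following property. For every Σ-ELQ q_T = ∃s.C with C ≠ ⊤, some ELQ q_T ⊓ p with p an r-ELQ is reachable from ⊤ in at most γ log |q_T| steps.*
2. *Suppose that ρ increases quantifier depth by at most a constant per step. Then for q_T = ∃sⁿ.⊤, there is a distribution on examples of size polynomial in n on which* Steps(ρ) *needs 2^Ω(n) examples. With fewer examples, its error is at least 1/2 with probability at least 7/8.*

Point 2 is tight for ρ_c. This operator reaches q_T in at most |q_T| steps (Lemma 8 in the appendix), and ℓ steps produce size less than 2^ℓ. Over a fixed signature containing A, r, s, the sample size of Steps(ρ_c) for targets of size n is thus 2^Θ(n).

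Point 1 gives a sharp threshold for operators between ρ_c and ρ₁. Let f: ℕ → ℕ be non-decreasing with 1 ≤ f(n) ≤ n + 1. Obtain ρ^f(q) from ρ_c(q) by adding all p ≠ q that result from conjoining an ELQ of size at most f(|q|) at some node. Each ρ^f is compositional and ideal.

**Theorem 3.** Steps(ρ^f) *is sample-efficient iff f(n) ∈ Ω(n^α) for some α > 0.*

Theorem 3 also shows that the conjunct p in Theorem 2 cannot be omitted. For f(n) = ⌊√n⌋ + 1, the search is sample-efficient, although reaching ∃sⁿ.⊤ itself takes Ω(√n) steps.

The lower bounds rest on the following result, which we prove in Section 4. Call a prime a *pattern* if it has the form ∃r.D with D ≠ ⊤.

**Theorem 4.** *There is a constant κ such that the following holds over the signature {A, r, s}. For every k ≥ 1, there are patterns π₁, …, π_N, with N = 2ᵏ, each of size at most κk. For every S ⊆ {1, …, N}, there is an r-ELQ q_S such that*
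1. *q_S ⊑ π_u iff u ∈ S, and*
2. *q_S is obtained from ⊤ by at most κk insertions.*

To apply it, we turn patterns into examples.

**Lemma 4.** *Let q_T = ∃s.C and patterns π₁, …, π_N be given over Σ. There is a distribution on examples of size polynomial in |Σ|, |q_T| and max |π_u| with the following properties.*
1. *Every Σ-ELQ of error less than 1/2 has the form q_T ⊓ p with p an r-ELQ.*
2. *For a sample E of at most √N/2 examples, with probability at least 7/8 there is a set S such that every r-ELQ q over Σ with {u : q ⊑ π_u} = S fits E.*

*Proof.* Let e⁺ be q_T viewed as an example, and let e⁻ be the direct product of e⁺ and dual(q_T). An ELQ q accepts e⁺ iff q_T ⊑ q. It accepts e⁻ iff q_T ⊑ q and q ⋢ q_T.

For each u, build e_u⁺ from disjoint copies of dual(π_u) and e⁺ by adding a fresh distinguished individual. It receives the outgoing r-edges of the distinguished individual of dual(π_u) and the outgoing s-edges of that of e⁺. Build e_u⁻ in the same way, with e⁻ in place of e⁺. Then q_T accepts e_u⁺ and rejects e_u⁻. We use the uniform distribution on these 2N examples.

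If q has error less than 1/2, then it accepts e_u⁺ and rejects e_u⁻ for some u. Since it accepts e_u⁺, all its conjuncts begin with ∃r or ∃s, and the latter are implied by q_T. The conjuncts that begin with ∃r also accept e_u⁻. So some conjunct that begins with ∃s rejects e⁻ and thus implies q_T. This proves Point 1.

Among m ≤ √N/2 examples, some index u occurs twice with probability at most m²/(2N) ≤ 1/8. Suppose that this does not happen, and let S be the set of all u for which e_u⁻ was drawn. An r-ELQ q as in Point 2 rejects both e_u⁺ and e_u⁻ if u ∈ S, and accepts both otherwise. Hence it fits E. ∎

*Proof of Theorem 2.* Apply Lemma 4 to the patterns of Theorem 4 and draw at most 2^{k/2−1} examples. With probability at least 7/8, some q_S fits the sample. By Lemma 3, the output is then reachable in at most κk + β steps.

For Point 1, take ε = δ = 1/4. By sample-efficiency, (k·|q_T|)^O(1) examples suffice. This is at most 2^{k/2−1} for some k ∈ O(log |q_T|). With probability at least 5/8, the output is thus reachable in κk + β steps and also has error at most 1/4. By Lemma 4, it has the form q_T ⊓ p.

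For Point 2, we can choose k ∈ Θ(n) such that κk + β steps only produce ELQs of quantifier depth less than n. By Lemma 4, all of these have error at least 1/2. ∎

## 4 Memorizing in Few Steps

We prove Theorem 4. A single insertion can choose among doubly exponentially many gaps, provided that a suitable ELQ T of exponential size is already present. The difficulty is to build T, since an insertion does not copy a subconcept but only adds a gap of it.

We therefore introduce a substitution σ that is undone by taking a gap. It turns out that high iterates of σ are cheap to build. We then assemble T layer by layer, removing one application of σ per layer.

**A Duality by Substitution.** Put

a = A,  b = ∃s.⊤,  c = ∃s.A,  U_d = ∃r^d.(a ⊓ c),

and let W_d be the set of ELQs implied by U_d. Then W₀ = {⊤, a, b, c, a ⊓ b, a ⊓ c}, and W_{d+1} consists of all conjunctions of primes ∃r.Z with Z ∈ W_d. Hence W_d is isomorphic to J^{d+1}({a, b, c}). The poset {a, b, c} is wild, since a is incomparable with both b and c.

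Define σ: W_d → W_{d+1} by replacing the conjuncts at depth d according to

a ↦ ∃r.c,  b ↦ ∃r.a,  c ↦ ∃r.(a ⊓ b).

For d ≥ 1, we thus have σ(⊓_i ∃r.Y_i) = ⊓_i ∃r.σ(Y_i).

**Lemma 5.** *Let Y, Z ∈ W_d. Then σ(Y) ⊑ ∃r.Z iff Z ⋢ Y. Consequently, ∃r.Y is a gap of σ(Y), and σ(Y) ⊑ σ(Z) iff Y ⊑ Z.*

*Proof.* We use induction on d. For d = 0, it suffices to check each conjunct of Y separately, so let Y ∈ {a, b, c}. The elements of W₀ that do not imply a are ⊤, b, c. Those that do not imply b are ⊤, a. Those that do not imply c are ⊤, a, b, a ⊓ b. These are exactly the ELQs implied by c, by a, and by a ⊓ b, respectively.

For d ≥ 1, write Y = ⊓_i ∃r.Y_i and Z = ⊓_l ∃r.Z_l. Then σ(Y) ⊑ ∃r.Z iff there is an i such that σ(Y_i) ⊑ ∃r.Z_l for all l. By induction, this holds iff there is an i such that Z_l ⋢ Y_i for all l, that is, iff Z ⋢ Y.

We have shown that Π(σ(Y)) = {∃r.Z : Z ∈ W_d, Z ⋢ Y}. Both consequences follow. ∎

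The iterates of σ grow exponentially, but each one arises from the previous ones by at most two insertions.

**Lemma 6.** *For Y ∈ W₀ and h ≥ 0, the ELQ σʰ(Y) is obtained from ⊤ by at most 2h + 3 insertions.*

*Proof.* Write x_i = σⁱ(x) for x ∈ {a, b, c}. Then

a_{i+1} = ∃r.c_i,  b_{i+1} = ∃r.a_i,  c_{i+1} = ∃r.(a_i ⊓ b_i).

The prime b_i is a gap of a_i, and a_i is a gap of c_i. This is clear for i = 0. For i ≥ 1 it follows from Lemma 5, since a_i = σ(a_{i−1}) and c_i = σ(c_{i−1}). By the same lemma, a_i is incomparable with b_i and with c_i. So one insertion leads from a_i to a_i ⊓ b_i, and one leads from c_i to a_i ⊓ c_i.

If C can be built with ℓ insertions, then ∃r.C can be built with ℓ + 1. By induction, each of a_i, b_i, c_i takes at most 2i + 2 insertions. The two conjunctions take one more. ∎

**An ELQ with Many Gaps.** By Lemma 2, W₆ contains an antichain of six ELQs. Name them Z_{t,0} and Z_{t,1} for t ∈ {0, 1, 2}. We call t a *type* and compute with types modulo 3. Define ELQs T_{t,i} ∈ W_{7+i} and sets of primes G_{t,i} ⊆ W_{7+i} by

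- T_{t,0} = ⊓ {∃r.Z : Z ∈ W₆, Z ⋢ Z_{t,0}, Z ⋢ Z_{t,1}},
- T_{t,i+1} = ∃r.T_{t+1,i} ⊓ ∃r.T_{t+2,i},
- G_{t,0} = {∃r.Z_{t,0}, ∃r.Z_{t,1}},
- G_{t,i+1} = {∃r.(g ⊓ g′) : g ∈ G_{t+1,i}, g′ ∈ G_{t+2,i}}.

**Lemma 7.**
1. *Every element of G_{t,i} is a gap of T_{t,i} and is implied by T_{t′,i} for t′ ≠ t.*
2. *The sets G_{0,i}, G_{1,i}, G_{2,i} are disjoint and their union is an antichain. Each has 2^(2^i) elements, all of size O(2^i).*

*Proof.* We prove Point 1 by induction on i. For Z ∈ W₆, the ELQ T_{t,0} implies ∃r.Z iff Z implies neither Z_{t,0} nor Z_{t,1}. As the six ELQs form an antichain, this settles i = 0.

Now consider ∃r.(g ⊓ g′) ∈ G_{t,i+1}. The prime g is a gap of T_{t+1,i}, which implies g′. The prime g′ is a gap of T_{t+2,i}, which implies g. In particular, these two ELQs are incomparable and are the r-successors of T_{t,i+1}. By Lemma 1, ∃r.(g ⊓ g′) is a gap of T_{t,i+1}. For t′ ≠ t, the ELQ T_{t′,i+1} has the r-successor T_{t,i}, which implies g ⊓ g′.

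Disjointness follows from Point 1. The rest of Point 2 follows by induction, since distinct two-element subsets of an antichain of primes have incomparable conjunctions. ∎

Given k, let z be least with 2^z ≥ k + 1, and choose distinct B₀, B₁, …, B_N ∈ G_{0,z}. They have size O(k). Put

h = 7 + z + 2k and T = T_{0,z+2k} ∈ W_h.

An element g of G_{0,z+2k} is a complete binary tree of height 2k whose leaves, which we call *blocks*, are taken from the sets G_{t,z}. The type of a block is fixed by its position. Apart from this, the blocks can be chosen independently. By Lemma 7, g ⊑ ∃r^{2k}.B_u iff B_u is a block of g.

A position of type 0 has two grandchildren of type 0, so at least N = 2ᵏ blocks have type 0. Given S, fill these positions with the B_u for u ∈ S and pad with B₀. We obtain a gap g_S ∈ W_h of T such that, for 1 ≤ u ≤ N,

g_S ⊑ ∃r^{2k}.B_u iff u ∈ S.  (1)

**Assembling the Layers.** Although T is exponentially large, it has only O(k) distinct subconcepts. We keep each of them in its own r-successor of the root. Markers select the successors that enter into the next gap.

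*Proof of Theorem 4.* Let Y₁, …, Y_L list the following ELQs in order of increasing *level* d, ending with Y_L = T:

- for 0 ≤ d ≤ 6, all elements of W_d;
- for 7 ≤ d ≤ h, the three ELQs T_{t,d−7}.

Let d_i be the level of Y_i. If d_i ≥ 1, then the reduced form of Y_i is ⊓_{l∈I_i} ∃r.Y_l for a set I_i of indices of level d_i − 1. If d_i = 0, put I_i = ∅. Also put I_{L+1} = {L} and I_{L+2} = {L + 1}. We have L ∈ O(k), and there is an absolute constant w such that l ∈ I_i implies 0 < i − l ≤ w.

The *marker* μ_i is ∃sⁱ.A. For 1 ≤ l ≤ L + 1, let τ_l be the s-path of length l + w that carries A at depth l and at each depth i with l ∈ I_i. Thus

τ_l ⊑ μ_i iff i = l or l ∈ I_i.  (2)

Put V_i = σ^{h−d_i}(Y_i) for 1 ≤ i ≤ L, and V_{L+1} = g_S. All V_i lie in W_h and are therefore r-ELQs. Define

- C₀ = U_h ⊓ ∃s^{L+w+2}.⊤,
- C_i = τ_i ⊓ V_i for 1 ≤ i ≤ L + 1,
- q_i = ∃r.C₀ ⊓ … ⊓ ∃r.C_i for 0 ≤ i ≤ L + 1.

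We take q_S = q_{L+1} and π_u = ∃r.(μ_{L+2} ⊓ ∃r^{2k}.B_u). The patterns have size O(k) and do not depend on S. By (2), the only C_i that implies μ_{L+2} is C_{L+1}. So Point 1 follows from (1). For Point 2, we need the following.

*Claim. Let i = L + 1, or let i ≤ L with d_i ≥ 1. Then no C_l with l ≠ i implies μ_i ⊓ V_i, and ∃r.(μ_i ⊓ V_i) is a gap of q_{i−1}.*

We first show that V_i = ⊓_{l∈I_i} j_l, where j_l is a gap of V_l and V_l implies j_{l′} for all other l′ ∈ I_i. For i = L + 1, this says that g_S is a gap of V_L = T. For i ≤ L, put X_l = σ^{h−d_i}(Y_l) and j_l = ∃r.X_l. Then V_l = σ(X_l). The Y_l with l ∈ I_i are pairwise incomparable, and by Lemma 5 so are the X_l. Lemma 5 now gives both properties.

If l ∉ I_i and l ≠ i, then C_l does not imply μ_i. If l ∈ I_i, then C_l does not imply j_l. This proves the first assertion.

For the second, we apply Point 2 of Lemma 1 to the primes μ_i and j_l, l ∈ I_i. The prime j_l is a gap of C_l, and C_l implies μ_i and all other j_{l′}. The primes strictly below μ_i are the ∃sᵉ.⊤ with 1 ≤ e ≤ i, so μ_i is a gap of C₀. Finally, C₀ implies all j_l because they lie in W_h. This proves the claim.

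We now build q_S. No node of q₀ has two conjuncts that begin with the same symbol, so q₀ can be built symbol by symbol in O(k) insertions. To pass from q_{i−1} to q_i, we proceed as follows.

- If i ≤ L and d_i = 0, conjoin ∃r.μ_i at the root. This is a gap by (2) and Lemma 1, with C₀ as the witness. Then build V_i in the new successor by Lemma 6. All intermediate stages of V_i are r-ELQs, so the conjunct μ_i does not interfere. This takes O(k) steps and happens six times.
- Otherwise, conjoin ∃r.(μ_i ⊓ V_i) at the root. By the claim, this takes one step.

In both cases, we then extend μ_i to τ_i in at most 2w steps. The total number of steps is O(k).

It remains to check that all intermediate trees are reduced. Each r-successor of the root is reduced at all times. From its creation on, the i-th successor also has a consequence that no C_l with l ≠ i has: μ_i in the first case and μ_i ⊓ V_i in the second. For C₀, such a consequence is ∃s^{L+w+2}.⊤. The l-th successor is always implied by C_l, so no successor ever implies another. All steps are thus insertions. ∎

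## 5 Operators without Compositionality

Most large steps in the preceding proof are neighbor steps at the root. Since Lemma 1 allows each neighbor step to double the size, one might expect that such steps alone, applied to a suitable small ELQ, can produce exponential growth. Our next result rules this out.

**Theorem 5.** *If p is obtained from q by k ≥ 1 neighbor steps, then |p| ∈ O(k³·(|q| + 1)). The hidden constant does not depend on the signature.*

The proof attaches to each new subconcept of p the poset of the primes that it contributes. If a subconcept has poset Q, then the poset of its parent contains J(Q). Two nested branchings force a wild poset, after which the width grows exponentially from one branching to the next. Since the poset at the root has only k elements, there is little room for branching.

The theorem lets us add shortcuts to ρ₂ without the neighbor steps amplifying them. This gives Point 2 below. Together, the two points show that Theorems 1 and 2 fail for arbitrary ideal operators.

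**Theorem 6.**
1. Size(ρ₂) *is not sample-efficient.*
2. *There is an ideal operator ρ\* with ρ₂ ⊆ ρ\* ⊆ ρ₁ that increases quantifier depth by at most one per step and for which* Steps(ρ\*) *is sample-efficient.*

## 6 Conclusion and Future Work

For compositional ideal operators, a penalty on size guarantees generalization, while a penalty on steps does so only if the operator takes very large steps. This supports the suggestion of ten Cate et al. [2023a] that a preference for small concepts explains the good generalization they observed for refinement-based learning.

Our lower bounds are worst-case statements with large constants, and we do not know whether the same effect occurs on practical data. We have also not determined the optimal exponent in Theorem 5, or whether the quadratic size bound in Theorem 1 can be made linear. Heuristics whose weight grows with the sample, such as those that rank by accuracy first, need a separate analysis.

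## References

- A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth. Occam's razor. *Information Processing Letters* 24(6), 1987.
- L. Bühmann, J. Lehmann, P. Westphal. DL-Learner: A framework for inductive learning on the Semantic Web. *Journal of Web Semantics* 39, 2016.
- B. ten Cate, M. Funk, J. C. Jung, C. Lutz. SAT-based PAC learning of description logic concepts. *IJCAI*, 2023a. arXiv:2305.08511.
- B. ten Cate, M. Funk, J. C. Jung, C. Lutz. Extremal fitting CQs do not generalize. arXiv:2312.03407, 2023b.
- M. Funk, J. C. Jung, T. Voellmer. SAT-based bounded fitting for the description logic ALC. arXiv:2507.21752, 2025.
- M. Funk, J. C. Jung, T. Voellmer. Bounded fitting for expressive description logics. arXiv:2605.07452, 2026.
- F. Kriegel. The distributive, graded lattice of EL concept descriptions and its neighborhood relation. *CLA*, 2018. Extended version: arXiv:1901.05919.
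- F. Kriegel. Navigating the EL subsumption hierarchy. *Description Logics*, 2021.
- R. Küsters. *Non-Standard Inferences in Description Logics*. Springer, 2001.
- J. Lehmann, C. Haase. Ideal downward refinement in the EL description logic. *ILP*, 2009.
- J. Lehmann, P. Hitzler. Concept learning in description logics using refinement operators. *Machine Learning* 78, 2010.
- R. A. Proctor. Bruhat lattices, plane partition generating functions, and minuscule representations. *European Journal of Combinatorics* 5, 1984.

## A Proof of Lemmas 1 and 2

*Proof of Lemma 1.* We prove Point 1 by induction on qd(q). It is clear for concept names, so let j = ∃r.X, and let C₁, …, C_k be the r-successors of q. None of them implies X. Choose a minimal element j_i of Π(X) ∖ Π(C_i) for each i. It is a gap of C_i.

The prime ∃r.(j₁ ⊓ … ⊓ j_k) lies below j and outside Π(q), so it equals j. By induction, |j| ≤ 1 + ∑_i (|C_i| + 1) ≤ |q| + 1. The bound on the depth follows in the same way.

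For Point 2, q does not imply ∃r.X. Let ∃r.Y < ∃r.X. Then Π(Y) is a proper subset of Π(X) and thus omits some j_i. Every element of Π(Y) is strictly below j_i, or below some j_l with l ≠ i. The r-successor given for j_i therefore implies Y, and so q ⊑ ∃r.Y. ∎

*Proof of Lemma 2.* Both embeddings are obtained by taking downward closures. For Point 1, take the down-sets generated by the ⌊w/2⌋-element subsets of an antichain of size w.

For Point 2, we first show that J⁴(Q) has width at least 3. This is clear if Q does. Otherwise Q contains P₂, where P_k is the disjoint union of a point and a k-element chain. The poset J(P_k) is the product of a 2-element chain and a (k + 1)-element chain. Hence J²(P_k) consists of the pairs (x, y) with k + 1 ≥ x ≥ y ≥ 0, ordered componentwise.

In J²(P₂), the pair (3,0) is incomparable with each of (1,1) < (2,1) < (2,2). So J²(P₂) contains P₃. In J²(P₃), the pairs (4,0), (3,1), (2,2) form an antichain. (These small iterates are familiar from the theory of minuscule posets [Proctor, 1984].)

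It follows that J⁵(Q) contains the lattice of subsets of {1, 2, 3}. In this lattice, consider the three down-sets generated by one two-element set each, and the down-set generated by all singletons. They are distinct and have four elements each, so they form an antichain. Thus J⁶(Q) has width at least 4, and Point 1 gives width at least 6 for J⁷(Q). ∎

## B Proof of Theorems 1 and 3

**Lemma 8.** *For all ELQs q and p, there is a ρ_c-sequence from q to q ⊓ p with at most |p| steps whose members have size at most (qd(p) + 1)(|q| + |p|).*

*Proof.* We use induction on d = qd(p) and add the conjuncts of p one after the other. Let q′ be the conjunction of q with those added so far, and let j be the next one. Then |q′| + |j| ≤ |q| + |p|. If q′ ⊑ j, there is nothing to do. Otherwise, if j is a concept name, one step suffices.

In the remaining case, j = ∃r.X. Choose a gap ∃r.X₀ ≤ j of q′ and conjoin it. By Lemma 1, |X₀| ≤ |q′|. By induction, there is a ρ_c-sequence X₀, …, X_ℓ = X₀ ⊓ X = X with ℓ ≤ |X| and |X_i| ≤ d(|q| + |p|).

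Since q′ does not imply ∃r.X_i, this prime is a conjunct of the reduced form of q′ ⊓ ∃r.X_i. By compositionality, the ELQs q′ ⊓ ∃r.X_i form a ρ_c-sequence. We have reached q′ ⊓ j in at most |j| steps, through ELQs of size at most (d + 1)(|q| + |p|). ∎

*Proof of Theorem 1.* The operator ρ contains ρ_c. Apply Lemma 8 with q = ⊤ and p = q_T, then Lemma 3 and the Occam bound. ∎

*Proof of Theorem 3.* A ρ^f-step from q to p satisfies |p| + 1 ≤ 2(|q| + 1) and qd(p) ≤ qd(q) + f(|q|). After ℓ steps from ⊤, the quantifier depth is thus at most ℓ·f(2^ℓ).

Suppose that Steps(ρ^f) is sample-efficient. Point 1 of Theorem 2, applied to ∃sⁿ.⊤, gives an integer γ with n ≤ γ log n · f(n^γ) for all n ≥ 2. Hence f(n^γ) ≥ √n for large n. As f is non-decreasing, f(n) ∈ Ω(n^{1/(2γ)}).

Conversely, let f(n) ∈ Ω(n^α), and let k be least with f(k) ≥ |q_T|. Then k is polynomial in |q_T|. The search terminates by Lemma 3. Let q₀, …, q_ℓ be the sequence whose last member it returns.

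If |q_ℓ| ≥ k, let i be least with |q_i| ≥ k. Then |q_i| ≤ 2k. The ELQ q_i ⊓ q_T fits the sample, and it either equals q_i or belongs to ρ^f(q_i). Lemma 3 gives ℓ ≤ i + 1 + β. In either case, |q_ℓ| ≤ 2^{β+1}(2k + 1), and the Occam bound applies. ∎

## C Proof of Theorem 5

In this section, we identify an ELQ X with the down-set Π(X). Thus ∃r.Y ≤ ∃r.X iff Y ⊆ X.

**Lemma 9.** *Let j ≠ j′ be primes outside q such that*

*{y : y < j, y ∉ q} = {y : y < j′, y ∉ q}.*

*Then this set is a chain.*

*Proof.* We use induction on qd(j). Call the set R and assume that it is non-empty. Then j = ∃r.X and j′ = ∃r.X′ for the same role name r. Moreover, R = {∃r.Y : Y ∈ 𝒴} for a non-empty family 𝒴 of down-sets contained in X ∩ X′.

We cannot have j < j′, since this would put j into R. So X has a maximal element x outside X′. Symmetrically, X′ has a maximal element x′ outside X.

Let Y ∈ 𝒴, and let z be any maximal element of X outside Y. Then ∃r.Y ≤ ∃r.(X ∖ {z}) < j. Hence X ∖ {z} belongs to 𝒴 and is contained in X′, which forces z = x. This has two consequences.

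- Since x itself is such an element z, we have X ∖ {x} = X ∩ X′. Call this set Z.
- Every element of X ∖ Y lies below a maximal element of X outside Y, and hence below x.

Let X₀ be the intersection of all members of 𝒴. The two consequences give {y : y < x, y ∉ X₀} = Z ∖ X₀. By symmetry, the same holds for x′. The primes x and x′ are distinct and lie outside X₀, so Z ∖ X₀ is a chain by induction. The members of 𝒴 are down-sets between X₀ and Z and are therefore linearly ordered. ∎

*Proof of Theorem 5.* We define a tree whose nodes are labeled with pairs (X, X₀) of ELQs such that X₀ ⊆ X. The *poset* of such a node is X ∖ X₀. The root is labeled (p, q), so its poset has k elements.

A node (X, X₀) has one child for each maximal element j of its poset.

- If j is a concept name, the child is (⊤, ⊤).
- If j = ∃r.Y, choose a gap ∃r.Y₀ ≤ j of X₀. The child is (Y, Y₀).

Let Q be the poset of the child for j. Then

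J(Q) embeds into {y ∈ X ∖ X₀ : y ≤ j}.  (3)

This is trivial for a concept name. Otherwise, the embedding is I ↦ ∃r.(Y₀ ∪ I). Since |J(Q)| > |Q|, the tree has height at most k.

Every conjunct of X is either a conjunct of X₀ or a maximal element of X ∖ X₀. So |X| ≤ |X₀| + ∑(1 + |Y|), where the sum ranges over the children (Y, Y₀) and |·| is the size of an ELQ. By Lemma 1, |Y₀| ≤ |X₀|, so all second components have size at most |q|. It follows that |p| is at most |q| + 1 times the number of nodes. It thus suffices to show that there are O(k²) leaves.

Call a node *branching* if it has at least two children.

*Claim. If a branching node has a branching proper descendant, then its poset is wild.*

Let (X, X₀) be branching with a poset Q that is not wild, and let j, j′ be distinct maximal elements of Q. Every other element of Q is comparable with both and thus lies below both. By Lemma 9, applied with X₀ in the role of q, the set Q ∖ {j, j′} is a chain. By (3), the posets of both children are chains, and so are the posets of all further descendants. None of these nodes is branching. This proves the claim.

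The number of leaves of a tree is at most the maximum, over all paths from the root to a leaf, of the product of the out-degrees of the branching nodes on the path. Fix such a path. Let Q₁, …, Q_t be the posets of its branching nodes from the bottom up, and let w_i be the width of Q_i. The i-th out-degree is at most w_i, and w_t ≤ k.

By (3), J(Q_i) embeds into Q_{i+1}. Lemma 2 gives w_{i+1} ≥ binom(w_i, ⌊w_i/2⌋). By the claim, Q₂ is wild. As far as these indices exist, we thus have w₉ ≥ 6 and w_i ≥ 20 for i ≥ 10. So at most nine of the w_i are smaller than 8.

For w ≥ 8, we have binom(w, ⌊w/2⌋) ≥ w². The product of all w_i ≥ 8 is therefore at most k·k^{1/2}·k^{1/4}⋯ ≤ k². Altogether, there are at most 7⁹k² leaves. ∎

## D Proof of Theorem 6

*Point 1.* Let Σ = {A, r, s} and q_T = ∃s.U_k. Apply Lemma 4 to the 2ᵏ patterns ∃r.∃r₁…∃r_k.⊤ with r₁, …, r_k ∈ {r, s}. The target and the examples have size polynomial in k.

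A conjunction of some of these patterns implies none of the others. It can be reached from ⊤ by neighbor steps, by adding the prefixes of its patterns in order of length. All ELQs on the way have size at most K = (k + 1)2ᵏ.

Draw at most 2^{k/2−1} examples. With probability at least 7/8, one of these conjunctions fits. By Lemma 3, the output q_H is then the end of a ρ₂-sequence of distinct ELQs of size at most K + β. Such a sequence has 2^O(K) steps. Each step adds one prime, so Π(q_H) has 2^O(K) elements.

On the other hand, Π(q_T) is isomorphic to W_k. By Lemma 2, the cardinality of W_k grows non-elementarily in k. For large k, we thus have q_H ⋢ q_T, and q_H has error at least 1/2 by Lemma 4.

*Point 2.* Fix Σ. We define ρ\* together with sets L₀, L₁, …, starting from L₀ = {⊤}. For q ∈ L_i, put

ρ\*(q) = ρ₂(q) ∪ {p : p ⊑ q, p ≠ q, |p| ≤ i, qd(p) ≤ qd(q)}.

Let L_{i+1} consist of the ELQs in these sets that do not occur in L₀, …, L_i. Since ρ₂ is ideal, every Σ-ELQ q lies in exactly one L_i, and we write λ(q) = i. This is the least number of ρ\*-steps from ⊤ to q. The operator ρ\* is ideal and increases quantifier depth by at most one.

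We show that λ(p) ≤ |p| + 1. Assume that λ(p) > |p|. Take a ρ₂-sequence from ⊤ to p whose first qd(p) steps build a longest path of p. Along this sequence, λ starts at 0 and grows by at most one per step. So some member q ≠ p has λ(q) = |p|. It occurs after at least |p| ≥ qd(p) steps, and thus qd(q) = qd(p). Hence p ∈ ρ\*(q), as required. The bound also shows that ρ\* ⊆ ρ₁.

By Lemma 3, the output of Steps(ρ\*) is reached in at most ℓ = |q_T| + 1 + β steps. Consider the last of these steps that is not a neighbor step. Its result has size at most ℓ. If there is no such step, take ⊤ instead. At most ℓ neighbor steps follow, so by Theorem 5 the output has size O(ℓ⁴). The Occam bound completes the proof. ∎
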